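# The Truncated SVD Trust Region Method: False Convergence and the Cost of Resetting the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple trust region step for nonlinear least squares adds the SVD components of the Gauss–Newton step, in order of decreasing singular value, until it reaches the boundary. We ask whether the resulting method is globally convergent, and find that this depends on the radius rule. If the radius grows only after successful trials, and by a bounded factor, the method can converge to a nonstationary point from an open set of starting points and initial radii, even when the Jacobian is everywhere nonsingular. Such failures are widespread. Consider a model $Af(p)$ with at least two parameters and three measurements, and any point where $f$ is an immersion with nonzero second fundamental form. For almost every $A$, suitable data produce false convergence near that point. For the usual parameter values we also determine the exact curvature threshold for failure. If the radius is instead reset at every iterate, the gradients tend to zero, provided that the gradient is Lipschitz and the Jacobian is bounded. With $n$ parameters, $O(\varepsilon^{-(4n-2)})$ Jacobian evaluations then reduce the gradient norm to $\varepsilon$. This exponent is sharp for every $n\ge3$.

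**Key words.** nonlinear least squares, Gauss–Newton, truncated SVD, trust region, false convergence, evaluation complexity

**AMS subject classifications.** 65K05, 65F22, 90C30, 90C60

## 1. Introduction

Fitting a model $h:\mathbb R^n\to\mathbb R^m$ to data $y$ leads to the problem

$$\min_p F(p)=\tfrac12\|r(p)\|^2,\qquad r(p)=h(p)-y. \tag{1.1}$$

When the Jacobian $J$ of $r$ is ill-conditioned, the Gauss–Newton step is often computed from a truncated singular value decomposition (SVD). The idea is classical [8] and remains in use in inverse scattering [9] and machine learning [1].

In their study of diffuse optical tomography, de Sturler and Kilmer [5, section 3.3] let the trust region choose the truncation. Components are added in order of decreasing singular value, and the first one that does not fit is shortened. They call this the modified truncated SVD (MTSVD) method. Finding it too greedy, they develop another method, TREGS, for which they give a convergence proof. In their experiments MTSVD often beats Levenberg–Marquardt on the linear forward model, but it exceeds the evaluation limit in three of five runs on the nonlinear one. Its convergence is not analyzed.

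Here we ask *whether MTSVD is globally convergent.* A method with a fixed cut-off can clearly miss part of the gradient, but MTSVD excludes no component in advance. At each nonstationary point, all sufficiently short MTSVD steps are successful. On the other hand, they need not achieve a fixed fraction of the Cauchy decrease, so the standard theory [4] does not apply. This distinguishes them from truncated conjugate gradient steps, which achieve half the optimal decrease of a strictly convex model [16].

We prove three results.

1. Under every radius rule with bounded expansion, as defined in section 2.2, MTSVD can converge to a nonstationary point. The failure survives small changes in the problem, the starting point, and the initial radius. It occurs for a Rosenbrock function with a shifted minimizer. For suitable data it also occurs for the parametric level set model of [5], on fine grids and with almost every forward matrix having at least three rows.
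2. For the basic rule with the usual parameters, and limits of full column rank, the threshold for failure is $\theta=1-\eta_1$. Here $\theta$ is the curvature omitted from the Gauss–Newton model relative to the curvature retained, and $\eta_1$ is the acceptance parameter.
3. Resetting the radius at every iterate restores global convergence when $\nabla F$ is Lipschitz and $J$ is bounded. For each $n\ge3$, the worst-case number of Jacobian evaluations is then of exact order $\varepsilon^{-(4n-2)}$.

The closest earlier examples of false convergence concern line searches. Those of Powell [13] and of Byrd, Marazzi, and Nocedal [2] involve a Jacobian or Hessian that is singular in the limit. Mascarenhas [11] constructs a divergent Gauss–Newton iteration, and Jarre and Toint [10] treat Newton's method for strictly convex functions. Yuan's trust region example [15] has nonstationary accumulation points because every decrease is accepted. Our examples need neither singularity nor a weak acceptance test.

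With Cauchy decrease, the radius rule has little effect on first-order guarantees. Rieussec and Bastin [14] obtain convergence and $O(\varepsilon^{-2})$ complexity for a wide class of rules, and bounded expansion is one of their sufficient conditions. The exponent $2$ is also the sharp one for steepest descent [3]. For MTSVD, bounded expansion is what permits failure, and the exponent after resetting grows with the dimension. We know of no earlier global convergence analysis of this step.

Section 2 defines the method and describes the mechanism of failure. Section 3 proves the first two results, and section 4 proves the third. Section 5 discusses limitations and open questions.

## 2. Background and motivation

Throughout, $r$ is twice continuously differentiable and $g=\nabla F=J^Tr$. Norms without a subscript are Euclidean. A run stops if $g=0$.

**2.1. The step.** Let $J=\sum_i\sigma_iu_iv_i^T$ be a reduced SVD with $\sigma_1\ge\sigma_2\ge\cdots$, and put

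$$t_i=\frac{u_i^Tr}{\sigma_i}=\frac{v_i^Tg}{\sigma_i^2},\qquad \ell_i=(t_1^2+\dots+t_i^2)^{1/2},\qquad \ell_0=0.$$

Singular values beyond the rank are taken to be zero and contribute nothing to the step. The MTSVD step for the radius $\delta$ is

$$s(\delta)=-\sum_ic_iv_i,\qquad c_i=\operatorname{sign}(t_i)\min\bigl\{|t_i|,\ (\delta^2-\ell_{i-1}^2)_+^{1/2}\bigr\}. \tag{2.1}$$

Its predicted reduction and reduction ratio are

$$R=-g^Ts-\tfrac12\|Js\|^2=\sum_i\sigma_i^2\bigl(t_ic_i-\tfrac12c_i^2\bigr),\qquad \rho=\frac{F(p)-F(p+s)}{R}.$$

The quantity $R$ is nondecreasing in $\delta$, and

$$R\ge\tfrac12\sum_i\sigma_i^2|t_i||c_i|\ge\tfrac12\|Js\|^2. \tag{2.2}$$

**2.2. Radius rules.** A *trial* is the computation of $s(\delta)$ and $\rho$ at the current iterate. Fix $0\le\eta_1\le\eta_2<1$ and $\Gamma\ge1$. A rule has *bounded expansion* if it satisfies two conditions.

- **(R1)** The iterate changes only by a trial step that was computed at that iterate and has $\rho\ge\eta_1$.
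- **(R2)** After a trial with radius $\delta$, the next radius is at most $\Gamma\delta$ if $\rho\ge\eta_2$, and at most $\delta$ otherwise.

The *basic rule* accepts every trial with $\rho\ge\eta_1$. It multiplies the radius by a fixed $\gamma\in(0,1)$ if $\rho<\eta_1$, multiplies it by $\Gamma$ if $\rho\ge\eta_2$, and otherwise keeps it. The values used for TREGS in [5] are $\eta_1=0.01$, $\eta_2=0.9$, $\gamma=1/2$, and $\Gamma=2$.

Conditions (R1) and (R2) also allow interpolation after a failure, and they allow a successful step to be held back while a larger radius is tried. With $\eta_1=\eta_2=0$ and $\Gamma=2$, they cover the Dennis–Schnabel rule [6, Algorithm A6.4.5], which is used for MTSVD in [5].

**Definition 2.1.** Fix $\eta_1,\eta_2,\Gamma$. A nonstationary point $p^*$ is a *trap* for $r$ if every sufficiently small closed ball $\mathcal B$ centered at $p^*$ has the following property. There is an open set of triples

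$$(\tilde r,p^0,\delta_0)\in C^2(\mathcal B,\mathbb R^m)\times\operatorname{int}\mathcal B\times(0,\infty),$$

including some with $\tilde r=r$, from which every run obeying (R1) and (R2) keeps its trial points in $\mathcal B$ and converges to a nonstationary point of $\frac12\|\tilde r\|^2$.

**2.3. Why traps occur.** The following description is informal. As long as $\delta\le|t_1|$, the method moves only along $v_1$, so it follows an integral curve of that vector field. To reach the second component, it must make $|t_1|$ smaller than the radius.

Two different second derivatives govern this process. The rate at which $t_1$ falls depends on the second derivative of $F$ along the curve. The acceptable radius depends on the second derivative of $F$ along the tangent line. If the curve bends, the latter can be much larger. Each successful step then removes only a small fraction of $t_1$, and the radius shrinks in proportion to what remains. The second component is never reached.

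## 3. False convergence

**3.1. A local criterion.** Let $1\le k<n$, and suppose that $\sigma_1>\dots>\sigma_k>\sigma_{k+1}$ at $p^*$. Near $p^*$ we can choose $v_1,\dots,v_k$ as $C^1$ vector fields. Write $a_i=Jv_i$, and let $\partial_j$ denote differentiation along $v_j$. At $p^*$, define

$$\alpha=\frac{r^Tr''[v_k,v_k]}{\sigma_k^2},\qquad \lambda=1+\frac{r^T\partial_ka_k}{\sigma_k^2}=1+\alpha+\frac{g^T\partial_kv_k}{\sigma_k^2}. \tag{3.1}$$

We use the following hypotheses at $p^*$.

- **(H1)** $g\ne0$, and $r^Ta_i=0$ for $i\le k$.
- **(H2)** $r^T\partial_ja_i=0$ for $i<k$ and $j\le k$. This is vacuous for $k=1$.
- **(H3)** $\alpha>0$, $\lambda>0$, and

$$\max\{\psi_1,\Gamma\psi_2\}+\lambda\psi_1<1,\qquad\text{where }\ \psi_l=\frac{2(1-\eta_l)}{\alpha+1-\eta_l}.$$

Put $t=(t_1,\dots,t_k)$. Since $t_i=a_i^Tr/\sigma_i^2$ vanishes at $p^*$, the matrix $M=(\partial_jt_i(p^*))_{i,j\le k}$ equals $I+(r^T\partial_ja_i/\sigma_i^2)_{i,j\le k}$. Its first $k-1$ rows are those of the identity, and $M_{kk}=\lambda$. Let $W=\max_{j<k}|M_{kj}|$, with $W=0$ if $k=1$, and define the functions

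$$T=|t_k|,\qquad X=\sum_{i<k}|t_i|,\qquad \Phi=T+(W+1)X.$$

We first analyze a single successful trial. A superscript $+$ denotes evaluation at $p+s(\delta)$.

**Lemma 3.1.** *Assume the singular value gaps above and* (H1)–(H3). *There are $\kappa,\omega\in(0,1)$ and $\mu>0$ such that the following holds on every sufficiently small closed ball $\mathcal B$ about $p^*$, for every residual sufficiently close to $r$ in $C^2(\mathcal B)$. If $p$ and $p+s(\delta)$ lie in $\mathcal B$, $X\le\kappa T$, $0<\delta\le T$, and $\rho\ge\eta_1$, then*

(a) *$\delta\le\omega T$, and $\Gamma\delta\le\omega T$ if $\rho\ge\eta_2$;*

(b) *$T^+>\omega T$ and $X^+\le\kappa T^+$;*

(c) *$\Phi^+\le\Phi-\mu\delta$.*

*Proof.* By (H3), we can fix $\nu>0$ such that

$$\omega:=\max\{\psi_1+2\nu,\ \Gamma(\psi_2+2\nu)\}<1-\lambda(\psi_1+\nu)-\nu. \tag{3.2}$$

Let $\mu=\frac12\min\{\lambda,1\}$. We take $\kappa>0$, and then $\xi>0$, small enough that

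$$\kappa\le\nu,\quad W\kappa+2\xi\le\nu,\quad \kappa(W+\xi)\le1-\xi,\quad 2\xi\le\kappa\omega,\quad (W+2)\xi\le\mu. \tag{3.3}$$

One further smallness condition appears below.

Since $\delta\le T$, the step has length $\delta$ and involves only $c=(c_1,\dots,c_k)$. The quantities $\sigma_i,v_i,t_i$ with $i\le k$ are smooth functions of the pair $(r,J)$ near its value at $p^*$. Hence, for a small ball and a nearby residual, Taylor's theorem gives

$$\|t^+-t+Mc\|_1\le\xi\|c\|_1. \tag{3.4}$$

Because $|c_i|\le|t_i|$, it also gives, for $0\le\eta\le1$,

$$F-F^+-\eta R\le\sum_{i\le k}\sigma_i^2\Bigl((1-\eta)t_ic_i+\frac\eta2c_i^2\Bigr)-\frac12c^THc+\xi\|t\|_1^2. \tag{3.5}$$

In (3.5), $\sigma_i$ and $H=(v_i^T\nabla^2F\,v_j)_{i,j\le k}$ are evaluated at $p^*$ for the unperturbed residual. In particular, $H_{kk}=(1+\alpha)\sigma_k^2$.

Write $C=|c_k|$, $D=\sum_{i<k}|c_i|\le\kappa T$, and $u=C/T\in[0,1]$. For $\eta=\eta_l$, the right side of (3.5) equals

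$$\sigma_k^2T^2\Bigl(\tfrac12(\alpha+1-\eta_l)\,u(\psi_l-u)+O(\kappa+\xi)\Bigr),$$

where the implied constant depends only on $H$ and the $\sigma_i$. If $u\ge\psi_l+\nu$, the first term in parentheses is at most $-\alpha\nu^2/2$. Thus, for sufficiently small $\kappa$ and $\xi$,

$$\rho\ge\eta_l\quad\Longrightarrow\quad C\le(\psi_l+\nu)T. \tag{3.6}$$

Since $\delta\le C+D$ and $D\le\nu T$, this proves (a).

The numbers $c_i$ and $t_i$ never have opposite signs, and $\lambda C<T$ by (3.2) and (3.6). Therefore (3.4) yields

$$|T^+-(T-\lambda C)|\le WD+\xi(C+D),\qquad X^+\le X-D+\xi(C+D). \tag{3.7}$$

Together with (3.2), (3.3), and (3.6), the first inequality gives $T^+>\omega T$. If $C>0$, all earlier components were taken in full. Then $D=X$, and $X^+\le2\xi T\le\kappa T^+$. If $C=0$, then

$$X^+\le\kappa T-(1-\xi)D\le\kappa\bigl(T-(W+\xi)D\bigr)\le\kappa T^+.$$

This proves (b). Finally, (3.7) implies

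$$\Phi^+\le\Phi-\lambda C-D+(W+2)\xi(C+D)\le\Phi-\mu(C+D),$$

which proves (c). □

**Theorem 3.2.** *If $\sigma_1>\dots>\sigma_k>\sigma_{k+1}$ and* (H1)–(H3) *hold at $p^*$, then $p^*$ is a trap.*

*Proof.* Take $\mathcal B$ and an open neighborhood of $r$ as in Lemma 3.1, so small that the gradient never vanishes on $\mathcal B$. Consider the triples for which

$$X(p^0)<\kappa T(p^0),\qquad \delta_0<T(p^0),\qquad \|p^0-p^*\|+(1+\mu^{-1})\Phi(p^0)<\operatorname{radius}(\mathcal B). \tag{3.8}$$

They form an open set. It contains triples with $\tilde r=r$, because $t(p^*)=0$ and $\det M=\lambda\ne0$, so that $t$ is a submersion at $p^*$.

We show by induction that each iterate satisfies $X\le\kappa T$, that its first radius is less than $T$, and that the distance traveled to reach it is at most $(\Phi(p^0)-\Phi)/\mu$. At such an iterate, every trial with $\delta\le T$ lies in $\mathcal B$, by (3.8) and $T\le\Phi\le\Phi(p^0)$.

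The radius cannot increase before the first trial with $\rho\ge\eta_1$. By (a), that trial has radius at most $\omega T$. By (a) and (R2), so do all later trials at this iterate, and so does the first trial at the next iterate. Whichever eligible step is accepted, (b) and (c) complete the induction.

The path of the iterates therefore has finite length and stays in $\mathcal B$. Its limit is nonstationary. □

**3.2. Traps in generic models.** The vectors $a_i$, $\partial_ja_i$, and $r''[v_k,v_k]$ depend on the model $h$ but not on the data $y$. We can therefore choose the data so that the hypotheses hold.

**Lemma 3.3.** *Suppose that $\sigma_1>\sigma_2$ at $p^*$ and that $w=h''[v_1,v_1]$ does not lie in $\operatorname{span}\{a_1,\partial_1a_1\}$. Let $w_\perp$ be its component orthogonal to this span. For every $\alpha>2\Gamma+1$, the point $p^*$ is a trap for the data*

$$y=h(p^*)-\alpha\sigma_1^2\,w_\perp/\|w_\perp\|^2.$$

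*Proof.* We have $r^Ta_1=0$ and $\lambda=1$, and the number $\alpha$ in (3.1) has the prescribed value. By (3.1), $g^T\partial_1v_1=-\alpha\sigma_1^2$, so $g\ne0$. Since $\psi_l\le2/(\alpha+1)$, the left side of the inequality in (H3) is at most $2(\Gamma+1)/(\alpha+1)<1$. Apply Theorem 3.2 with $k=1$. □

Complete the right singular vectors to an orthonormal basis. Differentiating $J^TJv_1=\sigma_1^2v_1$ and $\|v_1\|=1$ gives

$$v_1^T\partial_1v_1=0,\qquad v_l^T\partial_1v_1=\frac{(Jv_1)^Th''[v_1,v_l]+(Jv_l)^Th''[v_1,v_1]}{\sigma_1^2-\sigma_l^2}\quad(l>1). \tag{3.9}$$

**Theorem 3.4.** *Let $n\ge2$, $m\ge3$, and $f\in C^2(\mathbb R^n,\mathbb R^N)$. Suppose that $f'(p^*)$ is injective and that $f''(p^*)[v,v]\notin\operatorname{range}f'(p^*)$ for some $v$. Then, for almost every $A\in\mathbb R^{m\times N}$ and every choice of $\eta_1,\eta_2,\Gamma$, there are data $y$ for which $p^*$ is a trap for $Af(p)-y$.*

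*Proof.* Let $\mathcal A$ be the set of $A$ for which $J=Af'(p^*)$ has $\sigma_1>\sigma_2$. The linear map $A\mapsto J$ is onto. The set $\mathcal A$ is open, and it has full measure because the discriminant of the smaller of $J^TJ$ and $JJ^T$ is a nonzero polynomial.

It is also connected. Indeed, scaling $\sigma_2,\sigma_3,\dots$ to zero joins any admissible $J$ to a matrix of rank one. The matrices of rank one form a connected set, and the map $A\mapsto J$ is a linear surjection.

On $\mathcal A$, consider the Gram determinant of the three vectors

$$a_1,\qquad w=Af''[v_1,v_1],\qquad J\partial_1v_1.$$

It does not depend on the sign of $v_1$, and it is real analytic in $A$. Where it is nonzero, Lemma 3.3 applies, since $\partial_1a_1=w+J\partial_1v_1$. It suffices to show that it is nonzero for one $A\in\mathcal A$.

Take $v_1=v/\|v\|$ and a unit vector $v_2\perp v_1$. By hypothesis, for each $b\in\mathbb R$ we can choose $A$ so that

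$$J=2e_1v_1^T+e_2v_2^T,\qquad w=be_2+e_3,$$

with the first row of $A$ independent of $b$. Then $a_1=2e_1$, and (3.9) gives

$$J\partial_1v_1=\tfrac13\bigl(2e_1^TAf''[v_1,v_2]+b\bigr)e_2.$$

The three vectors are independent for all but one value of $b$. □

**Example 3.5 (parametric level sets).** Up to constant factors, the image model of [5] for one coefficient on a known background is

$$f_j=\tanh(a)\bigl(1+\tanh P(x_j)\bigr).$$

The $x_j$ are grid points, and the parameters are $a$ and the coefficients of a polynomial $P$ of prescribed maximal degree. Let $a\ne0$, let $P$ be nonconstant, and let $v$ be the direction of its constant coefficient.

Divide row $j$ by $\operatorname{sech}^2P(x_j)$. The columns of $f'$ and the vector $f''[v,v]$ become nonzero multiples of samples of the monomials, of $1+e^{2P}$, and of $\tanh P$. These functions are linearly independent: on a complex line where $P$ is nonconstant, only $\tanh P$ has poles, and $e^{2P}$ is not a polynomial. Their samples are therefore independent on every sufficiently fine grid. On such a grid, Theorem 3.4 applies at the given parameter vector and, by analyticity, at almost every other one.

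**Example 3.6 (Rosenbrock's function).** Let

$$r(p)=\bigl(2000-p_1,\ 10(p_2-p_1^2)\bigr).$$

Since $\det J=-10$ everywhere, the only stationary point is the zero of $r$. Put $b=10+\sqrt{99}$ and

$$p_1^*=\frac{\sqrt{99}}{20},\qquad p_2^*=(p_1^*)^2-\frac{2000-p_1^*}{10b},$$

so that $p^*\approx(0.4975,-9.775)$. At this point,

$$v_1=\frac{(1,-1)}{\sqrt2},\qquad \sigma_1^2=10b,\qquad a_1=-\frac{(1,b)}{\sqrt2},\qquad r=(2000-p_1^*)\Bigl(1,-\frac1b\Bigr).$$

Thus (H1) holds with $k=1$. With $z=20p_1$, the angle $\phi$ of the leading eigenvector of $JJ^T$ satisfies $\tan2\phi=-2z/(z^2+99)$. This is stationary at $z=\sqrt{99}$, so $\partial_1a_1$ is parallel to $a_1$ and $\lambda=1$. Finally, $\alpha=(2000-p_1^*)/b^2>1999/398>5$. Hence $p^*$ is a trap for $\Gamma=2$ and all $\eta_1,\eta_2$.

A residual that is small compared with $\|J\|$ does not prevent this behavior. For small $\tau>0$, the map $(x,p)\mapsto(x,\tau r(p))$ satisfies (H1)–(H3) at $(0,p^*)$ with $k=2$ and the same $\alpha$ and $\lambda$. There the Jacobian has norm one and the residual has norm $O(\tau)$.

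**3.3. The curvature threshold.** Where $J$ is injective, define

$$\theta(p)=\max_{v\ne0}\frac{r^Tr''[v,v]}{\|Jv\|^2}.$$

Ratios of this kind govern the local theory of the undamped Gauss–Newton method [6, section 10.2]. Part (a) below adapts that standard argument. Part (b) shows that its condition cannot be weakened beyond the borderline case.

**Theorem 3.7.** (a) *Suppose that a run with the basic rule converges to $p^*$, that $J(p^*)$ is injective, and that $\theta(p^*)<1-\eta_1$. Then $p^*$ is stationary.*

(b) *Suppose that $(2\Gamma-1)(1-\eta_2)\le1-\eta_1$, as is true for $\eta_1=0.01$, $\eta_2=0.9$, $\Gamma=2$. For every $\theta>1-\eta_1$ there is a quadratic map $r:\mathbb R^2\to\mathbb R^2$ with a trap $p^*$ at which $J=\operatorname{diag}(2,1)$ and $\theta(p^*)=\theta$.*

*Proof.* (a) We may assume that the run does not stop. Choose $\theta'$ with $\max\{\theta(p^*),0\}<\theta'<1-\eta_1$. For $p$ and $p+s$ near $p^*$, Taylor's theorem and (2.2) give

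$$F(p)-F(p+s)\ge R-\tfrac12\theta'\|Js\|^2\ge(1-\theta')R.$$

Eventually, then, every trial with radius below a fixed positive number is accepted. The radii stay bounded away from zero, and infinitely many steps are accepted. Their lengths $\min\{\delta,\|J^\dagger r\|\}$ tend to zero. Thus $J^\dagger r=0$ at $p^*$, and so $g=0$ there.

(b) Take $p^*=0$ and

$$r(p)=(2p_1+bp_1p_2,\ 1+p_2+2\theta p_1^2).$$

Then (H1) holds with $k=1$, and $\alpha=\theta(0)=\theta$. The assumptions give $\psi_1<1$ and $\Gamma\psi_2<1$. By (3.1) and (3.9), $\lambda=1+\theta+(b+2\theta)/6$. Choose $b$ so that $\lambda$ is positive and small enough for (H3), and apply Theorem 3.2. □

## 4. Resetting the radius

We now keep the step (2.1) and give up (R2). Fix $\eta,\gamma\in(0,1)$ and $\Delta>0$. At the iterate $p^j$, try the radii

$$\Delta_j,\ \gamma\Delta_j,\ \gamma^2\Delta_j,\ \dots$$

and accept the first trial with $\rho\ge\eta$. Denote its radius by $\delta_j$. The *reset rule* is the choice $\Delta_j=\Delta$. Each iterate requires one Jacobian and one SVD. Bounding the first radius of each iteration from below is a known device; see, for example, [7].

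**4.1. Global convergence.** Assume that $\nabla F$ is $L$-Lipschitz and $\|J\|\le\sigma_+$ on $\mathbb R^n$. For $\varepsilon>0$, put

$$K=\max\Bigl\{\frac{2L}{1-\eta},\,\sigma_+^2\Bigr\},\qquad \sigma_\varepsilon=\frac{\varepsilon}{\sqrt n\,\|r(p^0)\|},\qquad q=\frac{\gamma\sigma_\varepsilon^2}{2K\sqrt n}.$$

The usual argument shows that every radius below a bound depending on $\|g\|$ is accepted. Section 3 shows that this is false for MTSVD. We instead find one interval of acceptable radii that backtracking cannot skip.

**Lemma 4.1.** *Suppose that $\|\nabla F(p^j)\|\ge\varepsilon$ and that at most $k$ singular values of $J(p^j)$ are at least $\sigma_\varepsilon$. Then*

$$\delta_j\ge d:=\gamma q^{k-1}\min\Bigl\{\Delta_j,\frac{\varepsilon}{K\sqrt n}\Bigr\},\qquad F(p^j)-F(p^{j+1})\ge\tfrac14\eta Kd^2.$$

*Proof.* Write $g_i=|v_i^Tg|=\sigma_i^2|t_i|$, and suppose that

$$2\ell_{i-1}\le\delta\le g_i/K. \tag{4.1}$$

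Then $\delta\le|t_i|$, so $|c_i|\ge\delta/2$. By (2.2), $R\ge g_i\delta/4\ge K\delta^2/4$. The actual reduction is at least $R-L\delta^2/2\ge\eta R$. Hence every radius satisfying (4.1) is acceptable.

Put $d_i=\min\{\Delta_j,g_i/K\}$, and start from an index $i$ with $g_i\ge\varepsilon/\sqrt n$. Since $g_i\le\sigma_i\|r(p^0)\|$, we have $\sigma_i\ge\sigma_\varepsilon$. It follows that $i\le k$ and $q\le1$.

If $2\ell_{i-1}>\gamma d_i$, some $i'<i$ has $|t_{i'}|\ge\gamma d_i/(2\sqrt n)$. As $\sigma_{i'}\ge\sigma_\varepsilon$, this gives $d_{i'}\ge qd_i$. Replace $i$ by $i'$ and repeat. Because $\ell_0=0$, at most $k-1$ replacements lead to an index with

$$2\ell_{i-1}\le\gamma d_i,\qquad \gamma d_i\ge d.$$

The interval $[\gamma d_i,d_i]$ contains a radius of the backtracking sequence, and that radius satisfies (4.1). The accepted radius is at least as large. Since $R$ is nondecreasing in $\delta$, both claims follow. □

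**Theorem 4.2.** *Let $\nabla F$ be Lipschitz and $J$ bounded on $\mathbb R^n$.*

(a) *Under the reset rule, for $0<\varepsilon\le1/2$, at most $O(\varepsilon^{-(4n-2)})$ iterates have $\|\nabla F\|\ge\varepsilon$. Each of them uses $O(\log(1/\varepsilon))$ function evaluations. The constants depend only on $n,L,\sigma_+,\|r(p^0)\|,\Delta,\gamma,\eta$. In particular, $\nabla F(p^j)\to0$ on every infinite run.*

(b) *If instead $\Delta_{j+1}\ge\min\{\Delta,\Gamma_j\delta_j\}$ for any sequence $\Gamma_j\to\infty$, then $\liminf_j\|\nabla F(p^j)\|=0$ on every infinite run.*

*Proof.* Apply Lemma 4.1 with $k=n$. In case (a), $d$ is at least a constant times $\varepsilon^{2n-1}$. The bounds follow from $F\ge0$ and $\delta_j\ge d$.

In case (b), suppose that all gradient norms are at least some $\varepsilon>0$. Once $\Gamma_j\gamma q^{n-1}\ge1$, the lemma gives

$$\Delta_{j+1}\ge\min\{\Delta,\ \Delta_j,\ \varepsilon/(K\sqrt n)\}.$$

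The $\Delta_j$ are therefore bounded away from zero. Every iteration then reduces $F$ by a fixed amount, which is impossible. □

Thus no fixed expansion factor guarantees convergence, while factors that tend to infinity, however slowly, exclude nonstationary limits.

**4.2. A matching lower bound.** Each change of index in Lemma 4.1 loses a factor of order $\varepsilon^2$. We show that all $n-1$ losses can occur at every iteration. The iterates will lie on a helix, so that symmetry reduces the analysis to one step. Symmetry is used for the same purpose in [11].

Let $n\ge3$. Write $\bar p=(p_1,\dots,p_{n-1})$ and $(p_1,p_2)=x(\cos\vartheta,\sin\vartheta)$. On the cylinder

$$Z=\{p:\ x=\varepsilon,\ p_3=\dots=p_{n-1}=0\}$$

we use the orthonormal moving frame $(e_\vartheta,e_3,\dots,e_{n-1},e_x,e_n)$, where $e_\vartheta$ is angular and $e_x$ is radial.

The next lemma lets us prescribe $J^TJ$ on $Z$ without changing $F$. It realizes a metric by a product of circles, a device familiar from isometric embedding [12].

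**Lemma 4.3.** *Let $\varepsilon$ be sufficiently small, and let $B$ be symmetric with $2\varepsilon^2I\preceq B\preceq4^n\varepsilon^2I$. There is a smooth map $z$ from $\mathbb R^n$ to the unit sphere of $\mathbb R^{2n}$ such that $z'^Tz'=B$ in the moving frame at every point of $Z$. Its first and second derivatives are bounded in terms of $n$ alone.*

*Proof.* Cholesky factorization gives $B=\varepsilon^2\sum_{j=1}^nl_jl_j^T$, where $l_1=(b,k_1)$ and $l_j=(0,k_j)$ for $j\ge2$, with $k_j\in\mathbb R^{n-1}$. Here $\sqrt2\le b\le2^n$ and $\|k_j\|\le2^n$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that has compact support in $(0,\infty)$ and equals $1$ near $1$. Put

$$\pi(p)=\bigl(p_3,\dots,p_{n-1},\,x\beta(x/\varepsilon),\,p_n\bigr),\qquad a=\Bigl(\frac{1-\varepsilon^4b^2}{n-1}\Bigr)^{1/2}.$$

Define $\tilde z:\mathbb R^n\to\mathbb C^n\cong\mathbb R^{2n}$ by

$$\tilde z_1=\varepsilon^2b\,\beta(x/\varepsilon)\exp\Bigl(\mathrm i\vartheta+\frac{\mathrm i\,k_1^T\pi}{\varepsilon b}\Bigr),\qquad \tilde z_j=a\exp\Bigl(\frac{\mathrm i\,\varepsilon k_j^T\pi}{a}\Bigr)\quad(j\ge2).$$

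The cut-off makes this map smooth at $x=0$. We have $\pi'=O(1)$ and $\pi''=O(1/\varepsilon)$. On the support of $\beta(x/\varepsilon)$, we also have $\vartheta'=O(1/\varepsilon)$ and $\vartheta''=O(1/\varepsilon^2)$. Hence $\tilde z'=O(\varepsilon)$ and $\tilde z''=O(1)$.

Moreover, $\frac12\le\|\tilde z\|\le1$ everywhere, and $\|\tilde z\|=1$ near $Z$. Set $z=\tilde z/\|\tilde z\|$. Near $Z$ each complex component has constant modulus. On $Z$, the product of the $j$th modulus and the gradient of the $j$th phase is $\varepsilon l_j$. Thus $z'^Tz'=B$ there. □

**Theorem 4.4.** *Fix $n\ge3$, $\Delta>0$, and $\gamma,\eta\in(0,1)$. There are $c,C>0$ with the following property. For every sufficiently small $\varepsilon$, there are a starting point and a smooth $r:\mathbb R^n\to\mathbb R^{2n}$, with $\|r\|,\|J\|,\|r''\|\le C$ everywhere, for which the reset rule gives*

$$\|\nabla F(p^j)\|>\varepsilon\qquad\text{for all } j\le c\,\varepsilon^{-(4n-2)}.$$

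*At these iterates, consecutive singular values of $J$ have ratio $2$.*

*Proof.* It suffices to obtain gradient norms above $\varepsilon/6$ and then replace $\varepsilon$ by $6\varepsilon$. All limits below are as $\varepsilon\to0$.

*Step 1: the objective.* Using fixed cut-off functions of $\bar p$ and of $\varepsilon p_n$, choose a smooth function $\varphi$, bounded together with two derivatives uniformly in $\varepsilon$, such that

$$\varphi(p)=\tfrac12\|\bar p\|^2-\varepsilon p_n\qquad\text{for }\|\bar p\|\le\Delta+1,\quad -1\le\varepsilon p_n\le2. \tag{4.2}$$

Let $Z_0$ be the part of $Z$ where $0\le\varepsilon p_n\le1$. All trials from $Z_0$ stay in the region (4.2). We take $r=e^\varphi z$, with $z$ from Lemma 4.3 and $B$ chosen below. The required bounds on $r$ and its derivatives follow.

Since $\|z\|=1$, we have $F=\frac12e^{2\varphi}$. On $Z_0$, in the moving frame,

$$\nabla F=e^{2\varphi}\hat g,\qquad J^TJ=e^{2\varphi}(\hat g\hat g^T+B),\qquad \hat g=\varepsilon(e_x-e_n). \tag{4.3}$$

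Multiplying $r$ by a positive constant changes neither $s(\delta)$ nor $\rho$. When analyzing one iteration, we therefore divide $r$ by the value of $e^\varphi$ at the current iterate.

*Step 2: the first singular vector.* Set

$$\sigma_i=2^{n+1-i}\varepsilon,\qquad G_n=2\varepsilon,\qquad G_i=20\sigma_i^2G_{i+1}\quad(i<n).$$

Each $G_i$ is a constant times $\varepsilon^{2(n-i)+1}$. Let $d$ be the radius of the form $\Delta\gamma^l$ in $[2G_1,2G_1/\gamma)$, and fix $\zeta$ with

$$1<(1-\eta)\zeta<1/\gamma. \tag{4.4}$$

Start at $p^0=(\varepsilon,0,\dots,0)$. Let $p^1\in Z$ be the point at distance $d$ from $p^0$ that has a small positive angle $\vartheta$ and last coordinate

$$p^1_n=\frac{(\zeta-1)d^2}{2\varepsilon}=o(d).$$

Put $w_1=(p^1-p^0)/d$. Since $d=o(\varepsilon)$, we have $w_1\to e_\vartheta$. By (4.2),

$$-\varepsilon p_n^1=\varphi(p^1)-\varphi(p^0)=d\,\hat g^Tw_1+\tfrac12\bigl(d^2-(p^1_n)^2\bigr).$$

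Consequently,

$$g_1:=-\hat g^Tw_1=\bigl(\tfrac12\zeta+o(1)\bigr)d,\qquad G_1\le g_1=O(G_1). \tag{4.5}$$

*Step 3: the other singular vectors.* We complete $w_1$ to an orthonormal basis at $p^0$ such that

$$w_i\to e_{i+1}\ \ (2\le i\le n-2),\qquad w_{n-1}\to-\frac{e_x+e_n}{\sqrt2},\qquad w_n\to\frac{e_n-e_x}{\sqrt2}=-\frac{\hat g}{\|\hat g\|}, \tag{4.6}$$

and such that the numbers $g_i=-\hat g^Tw_i$ satisfy $g_i=G_i$ for $2\le i<n$.

To do so, first rotate the limiting basis by $o(1)$ so that its first vector becomes $w_1$. The last $n-1$ coordinates of $-\hat g/\|\hat g\|$ then form a vector tending to $(0,\dots,0,1)$. The desired coordinates also tend to this vector, if the last one is chosen positive and so that the two vectors have equal length. A second rotation by $o(1)$, within $w_1^\perp$, matches them. Note that $g_n=(\sqrt2+o(1))\varepsilon\le G_n$.

Now take

$$B=\sum_i\sigma_i^2w_iw_i^T-\hat g\hat g^T.$$

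It satisfies the bounds in Lemma 4.3, since $4\varepsilon^2\le\sigma_i^2\le4^n\varepsilon^2$ and $\|\hat g\|^2=2\varepsilon^2$. By (4.3), the normalized Jacobian at $p^0$ has singular values $\sigma_i$ and right singular vectors $v_i=-w_i$. Also $t_i=g_i/\sigma_i^2>0$.

*Step 4: the accepted radius is $d$.* Because $t_n\to\infty$, each trial has the form $s=\sum_ic_iw_i$ with $c_i\ge0$ and $\|s\|=\delta$. By (4.6),

$$|s_n|\le\frac{|c_n-c_{n-1}|}{\sqrt2}+o(1)\delta\le\Bigl(\frac1{\sqrt2}+o(1)\Bigr)\delta,$$

so $\|\bar s\|^2\ge\delta^2/4$. The normalized actual reduction is

$$\tfrac12(1-e^{-2u})\le u,\qquad\text{where }\ u=-\hat g^Ts-\tfrac12\|\bar s\|^2.$$

Suppose first that $\delta>t_1$. Then $\ell_{i-1}<\delta\le\ell_i$ for some $i\ge2$, and $\delta>t_{i-1}\ge20G_i$. Hence

$$-\hat g^Ts\le\delta\,(g_1^2+\dots+g_i^2)^{1/2}\le2G_i\delta\le\delta^2/10.$$

This gives $u\le\delta^2/10-\delta^2/8<0$, so the trial is rejected.

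If $\delta\le t_1$, then $s=\delta w_1$ and $R=g_1\delta-\frac12\sigma_1^2\delta^2$. Uniformly in $\delta$,

$$u-\eta R=\delta\Bigl((1-\eta)g_1-\bigl(\tfrac12+o(1)\bigr)\delta\Bigr).$$

By (4.4) and (4.5), this is negative for $\delta\ge d/\gamma$. For $\delta=d<t_1$ it exceeds a positive constant times $d^2$, while the actual reduction is $u+O(d^4)$. Thus $d$ is the first acceptable radius, and the next iterate is $p^1$.

*Step 5: repetition.* The screw motion about the $p_n$-axis that takes $p^0$ to $p^1$ preserves $Z$ and the moving frame. It changes the expression (4.2) by a constant. By (4.3), the same iteration repeats as long as the iterate lies in $Z_0$. Therefore

$$\varepsilon p^j_n=\tfrac12(\zeta-1)d^2j\le1\qquad\text{for } j\le\frac{2}{(\zeta-1)d^2}.$$

At these iterates $\varphi\ge-1$, so $\|\nabla F\|\ge\sqrt2e^{-2}\varepsilon>\varepsilon/6$. Since $d=O(\varepsilon^{2n-1})$, the theorem follows. □

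Theorems 4.2 and 4.4 together determine the complexity.

**Corollary 4.5.** *Fix $n\ge3$, the parameters $\Delta,\gamma,\eta$, and a sufficiently large $C$. Over all starting points and all $C^2$ residuals $\mathbb R^n\to\mathbb R^{2n}$ with $\|r\|,\|J\|,\|r''\|\le C$, the worst-case number of Jacobian evaluations that MTSVD with the reset rule needs to reach $\|\nabla F\|\le\varepsilon$ is $\Theta(\varepsilon^{-(4n-2)})$.*

## 5. Conclusions and future work

With a conventional radius rule, a component of the Gauss–Newton step that tends to zero can block all later components forever. This behavior is stable under perturbation and does not require a singular Jacobian. Resetting the radius removes it, but the worst-case exponent is then $4n-2$ for $n\ge3$, compared with at most $2$ for steps with Cauchy decrease. These results support the decision in [5] to abandon strict truncation by singular value.

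We have not estimated how often traps are met in practice. The open sets that we construct may be small, and the data in Theorem 3.4 need not resemble measurements with little noise. In particular, we do not claim that traps caused the unsuccessful runs in [5]. We also leave open the borderline case $\theta=1-\eta_1$ and the sharpness of the exponent $6$ for $n=2$.

## References

[1] S. Bright-Thonney, T. R. Harvey, A. Lukas, and J. Thaler, *Sven: Singular value descent as a computationally efficient natural gradient method*, preprint, arXiv:2604.01279, 2026.

[2] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

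[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[5] E. de Sturler and M. E. Kilmer, *A regularized Gauss–Newton trust region approach to imaging in diffuse optical tomography*, SIAM J. Sci. Comput., 33 (2011), pp. 3057–3086.

[6] J. E. Dennis, Jr., and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, SIAM, Philadelphia, 1996.

[7] A. Friedlander, J. M. Martínez, and S. A. Santos, *A new trust region algorithm for bound constrained minimization*, Appl. Math. Optim., 30 (1994), pp. 235–266.

[8] P. E. Gill and W. Murray, *Algorithms for the solution of the nonlinear least-squares problem*, SIAM J. Numer. Anal., 15 (1978), pp. 977–992.

[9] Z. Han, Y. Liang, and H. Zhao, *Iterative truncated SVD for inverse scattering problems*, preprint, arXiv:2610.25726, 2026.

[10] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.

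[11] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), pp. 253–276.

[12] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math., 60 (1954), pp. 383–396.

[13] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed., Gordon and Breach, London, 1970, pp. 87–114.

[14] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: First-order convergence and complexity*, preprint, arXiv:2606.30202, 2026.

[15] Y. Yuan, *An example of non-convergence of trust region algorithms*, in Advances in Nonlinear Programming, Y. Yuan, ed., Kluwer, Dordrecht, 1998, pp. 205–215.

[16] Y. Yuan, *On the truncated conjugate gradient method*, Math. Program., 87 (2000), pp. 561–573.
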